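# Contracting Neural Networks with Input-Dependent Weights: Exact Expressivity of ReLU Equilibria with Applications to Splines and Fixed-Size Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions are computed at equilibrium by ReLU firing-rate networks whose weights depend on a constant input. The input ranges over a closed semialgebraic set. The weights are max–min combinations of polynomials, a class that contains the outputs of ReLU networks and their products.

Networks satisfying the contraction LMI of Gokhale, Proskurnikov, Kawano and Bullo at a positive rate compute exactly the quotients of two such functions with positive denominator. Neither well-posedness nor exponential stability, locally uniform in the input, allows more. These networks compute every continuous spline if and only if the domain has the Pierce–Birkhoff property.

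At rate zero this obstruction disappears. Networks with locally bounded equilibria then compute exactly the pointwise Lipschitz piecewise rational functions. In particular, every continuous spline, in every dimension, is the output at the unique, globally attracting equilibrium of a weakly contracting network.

Finally, on a cube, contracting networks with input-affine weights and a fixed number of neurons have exactly the continuous piecewise rational functions as uniform limits, when the rate may depend on the accuracy.

## I. Introduction

*a) Motivation:* An implicit layer returns the equilibrium of a recurrent network. A stability constraint on the weights ensures that this equilibrium exists and can be reached. Gokhale, Proskurnikov, Kawano and Bullo [1] propose two ways to make such layers more expressive. They enlarge the set of admissible weights through a hierarchy of four linear matrix inequalities (LMIs). They also let the weights depend on the input, so that the output need only be locally Lipschitz.

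More matrices need not mean more functions. With constant weights, an affine bias and ReLU activations, all four LMIs yield the continuous piecewise affine functions, which feedforward networks already compute. With input-dependent weights, the corresponding class has not, to our knowledge, been identified. We ask what it is, whether a better certificate would enlarge it, and what is lost by requiring contraction at all.

*b) Relevant Literature:* The piecewise affine case is understood for feedforward networks [3], for implicit networks, which contain them [4], and for parametric linear programs [5]. For input-dependent weights, the journal version [2] of [1] gives a local Lipschitz bound. Liu, Ding, Osher and Yin [6] realize locally Lipschitz maps as fixed points of pointwise contractions, but their operators are abstract maps rather than finite networks. Telgarsky [7] approximates rational functions by ReLU networks whose size grows with the accuracy.

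The Pierce–Birkhoff problem asks whether every continuous piecewise polynomial on $\mathbb R^m$ is a max–min of polynomials [8]. The answer is positive for $m\le2$ [9]. We recall, but have not checked, a counterexample in high dimension announced in 2026 by Lai, Lim and Ren. Nothing below depends on it. Lai, Lim and Liu [10] linked the problem to ReLU transformers. Delzell [11] showed that rational functions give a max–min formula away from a hypersurface. The main step of our work is to recover the function on the exceptional set as well, using a stable network with locally bounded states.

*c) Contributions:* We consider ReLU activations, constant inputs in a closed semialgebraic set, and weights that are max–min combinations of polynomials. Table I collects the results.

First, we show that every pointwise Lipschitz piecewise rational function is the unique solution of finitely many linear inequalities with max–min polynomial data (Theorem 2). This implicit form of the Pierce–Birkhoff statement holds in every dimension.

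Second, we characterize the functions computed under the least restrictive LMI of [1], both at positive rate (Theorem 4) and at rate zero with locally bounded equilibria (Theorem 8). At positive rate, the LMI gives as many functions as all well-posed networks. At rate zero, it gives as many as all networks with locally bounded equilibria, stable or not. The four LMIs are equally expressive on compact domains. For polynomial weights on $\mathbb R^m$, the least restrictive one is strictly more expressive than the others (Corollary 5).

Third, we apply these results to splines (Corollary 10). We also identify the functions on a cube that contracting networks with affine weights approximate at a size independent of the accuracy (Theorem 11).

We give no explicit bounds on network size. The parameterization in [1] also uses exponentials and inverse square roots, which lie outside our class of weights. Only the negative result in Proposition 9 covers those.

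Section II contains background, and Section III the algebraic representation. Networks are treated in Section IV and applications in Section V.

## II. Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|x\|_P^2=x^\top Px$, and $s_+=\max(s,0)$. The map $\Psi$ applies $s\mapsto s_+$ to each coordinate. The set of diagonal matrices with entries in $\{0,1\}$ is $\mathcal D$. Throughout, $U\subseteq\mathbb R^m$ is a nonempty closed semialgebraic set, such as a box or $\mathbb R^m$.

**Definition 1 (Function classes).** We use five classes of real functions on $U$.

- $\mathcal P$ consists of the functions $\max_i\min_jp_{ij}$, with finitely many polynomials $p_{ij}$.
- $\mathcal Q$ consists of the quotients $H/q$, with $H,q\in\mathcal P$ and $q>0$ on $U$.
- $\mathcal R$ consists of the *piecewise rational* functions. For these, $U$ is a finite union of semialgebraic sets, on each of which $f=p/q$ with polynomials $p,q$ and $q\ne0$.
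- $\mathcal C$ consists of the continuous members of $\mathcal R$.
- $\mathcal L$ consists of the *pointwise Lipschitz* members of $\mathcal R$. For these, at each $v\in U$, $|f(u)-f(v)|=O(\|u-v\|)$ as $u\to v$ in $U$.

We have $\mathcal P\subseteq\mathcal Q\subseteq\mathcal L\subseteq\mathcal C\subseteq\mathcal R$. The class $\mathcal P$ is a ring closed under max and min [8]. Taking common denominators shows the same for $\mathcal Q$.

### B. Networks and contraction

A *network* is a system
$$
\dot x=F(x,u):=-x+\Psi\big(W(u)x+B(u)\big),\qquad y=Cx, \tag{1}
$$
with $x\in\mathbb R^n$, constant $u\in U$, a constant row $C$, and entries of $W,B$ in $\mathcal P$. It is *polynomial* or *affine* if these entries are. Let $X(u)$ be its set of equilibria. The network *computes* $f$ if, for every $u\in U$, the set $X(u)$ is nonempty and $Cx=f(u)$ on it. Vector outputs are handled by stacking networks.

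The network *satisfies* $\mathrm{LMI}(c)$ if, for each $u\in U$, there are $P\succ0$ and diagonal $Q\succ0$ with
$$
\begin{bmatrix}-2(1-c)P&P+W^\top Q\\P+QW&-2Q\end{bmatrix}\preceq0. \tag{2}
$$
This is the condition of [1] for continuous time and monotone non-expansive activations. It makes (1) contracting in $\|\cdot\|_P$ with rate $c$. For $c=0$, distances between trajectories do not increase, which is called weak contraction. When $Q=I$, a Schur complement turns (2) into
$$
\|(P+W)x\|^2\le4(1-c)\,x^\top Px\qquad\text{for all }x. \tag{3}
$$

**Definition 2 (Well-posedness and uniform stability).** A network is

(i) *well posed* if $\det(I-DW(u))>0$ for all $u\in U$ and all diagonal $D$ with $0\preceq D\preceq I$;

(ii) *uniformly stable* if it has equilibria $x^\star(u)$ such that, for each compact $U_0\subseteq U$, there are $\Gamma,\gamma>0$ with
$$
\|x(t)-x^\star(u)\|\le\Gamma e^{-\gamma t}\|x(0)-x^\star(u)\|
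$$
for all trajectories and all $u\in U_0$.

Well-posedness says that all principal minors of $I-W(u)$ are positive. It is equivalent to having a unique equilibrium for every bias [12]. For $c>0$, (2) implies $Q(I-W)+(I-W)^\top Q\succ0$ [1], and hence well-posedness.

### C. Semialgebraic and polyhedral tools

We use quantifier elimination freely. Facts (T1)–(T4) are standard [13, Chs. 2 and 3].

**(T1)** A semialgebraic set is a finite union of sets $\{g_0=0,\ g_1>0,\dots,g_l>0\}$ with polynomial $g_i$. It has finitely many connected components, all semialgebraic.

**(T2)** A locally bounded semialgebraic function on a closed semialgebraic set is bounded in modulus by $\kappa(1+\|u\|^2)^k$ for some $\kappa,k\ge1$. Indeed, the supremum of its modulus over the ball of radius $t$ is finite and semialgebraic in $t$.

**(T3)** Let $A\subseteq\mathbb R^m$ be an irreducible real algebraic set. Let $\nu_A\in\mathcal P$ be the sum of the absolute values of finitely many generators of its vanishing ideal. Near each point of $A$ outside a proper algebraic subset, $\operatorname{dist}(u,A)=O(\nu_A(u))$. Each semialgebraic function on $A$ is continuous outside a proper algebraic subset. Proper algebraic subsets of $A$ have smaller dimension.

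**(T4)** (Łojasiewicz) Let $\phi,\chi\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $\chi=0$ implies $\phi=0$, then $\phi^k\le\kappa\chi$ for some $\kappa>0$ and $k\ge2$.

**(T5)** (Robinson [14]) If a continuous piecewise affine map $G$ has a zero, there are $\kappa,\eta>0$ such that $\operatorname{dist}(x,G^{-1}(0))\le\kappa\|G(x)\|$ whenever $\|G(x)\|\le\eta$.

## III. Implicit max–min representations

The first lemma is essentially the observation of [11], stated on an algebraic set.

**Lemma 1 (Generic formula).** Let $f\in\mathcal R$ and let $A$ be an irreducible algebraic set. There are $H\in\mathcal P$ and a polynomial $g$, not identically zero on $A$, such that $gf=H$ on $U\cap A$.

*Proof.* List the denominators of $f$ and finitely many polynomials whose signs determine its pieces. Let $g_1,\dots,g_l$ be those that do not vanish identically on $A$. By irreducibility, neither does $G=\prod_i g_i$.

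For $s\in\{\pm1\}^l$, let $A_s=\{u\in A:s_ig_i(u)>0\text{ for all }i\}$. If $A_s$ meets $U$, it lies in one piece. There $f=p_s/q_s$, and $q_s$ is one of the $g_i$. Summing over these $s$, put
$$
g=G^3,\qquad H=\sum_s\frac{G}{q_s}\,p_s\prod_i(s_ig_i)_+^2 .
$$
Then $gf=H$ on each such $A_s$, and both sides vanish where $G=0$. ∎

The lemma does not determine $f$ where $g=0$. We could apply it again on that smaller set, but the resulting equations would conflict elsewhere. We therefore relax each equation to inequalities that hold on all of $U$.

**Theorem 2 (Implicit representation).** Let $f\in\mathcal L$. There are finitely many polynomials $a_j$ and functions $H_j^\pm\in\mathcal P$ such that, for every $u\in U$, the only real solution $y$ of
$$
H_j^-(u)\le a_j(u)\,y\le H_j^+(u)\qquad\text{for all }j \tag{4}
$$
is $y=f(u)$.

*Proof.* Fix an irreducible algebraic set $A$, and take $g,H$ from Lemma 1. The function $e=gf-H$ is semialgebraic and pointwise Lipschitz on $U$, hence continuous. It vanishes on $U\cap A$.

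*Step 1: a local bound.* For $v\in U\cap A$, define
$$
\lambda(v)=\sup\left\{\frac{|e(u)|}{\|u-v\|}:u\in U,\ 0<\|u-v\|\le1\right\},
$$
with $\sup\emptyset=0$. This is finite by the pointwise Lipschitz property and continuity. Set $\lambda=-1$ on $A\setminus U$. Then $\lambda$ is semialgebraic.

By (T3), there is a polynomial $\sigma$, not identically zero on $A$, with the following property. At each point of $A\cap\{\sigma\ne0\}$, the function $\lambda$ is continuous and the distance estimate of (T3) holds.

Put $\phi=|e|/\nu_A$ on $U\setminus A$, and $\phi=0$ on $U\cap A$. We claim that $\phi$ is bounded near each $u_0\in U$ with $\sigma(u_0)\ne0$. For $u_0\notin A$, this follows from continuity.

Let $u_0\in A$, let $u\in U\setminus A$ be close to $u_0$, and let $v$ be a point of $A$ nearest to $u$. Then $v$ is close to $u_0$, so $-1<\lambda(v)\le\lambda(u_0)+1$. In particular $v\in U$, and
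$$
|e(u)|\le\lambda(v)\operatorname{dist}(u,A)=O(\nu_A(u)).
$$
This proves the claim.

*Step 2: a global bound.* Apply (T2) to $\phi$ on the closed set $\{(u,t):u\in U,\ t\sigma(u)=1\}$. This gives $\phi\le\kappa(1+\|u\|^2+\sigma^{-2})^k$ wherever $\sigma\ne0$. With the polynomial $w=\kappa(1+\sigma^2(1+\|u\|^2))^k$, we obtain
$$
\sigma^{2k}|gf-H|\le w\,\nu_A\qquad\text{on all of }U,
$$
since the left side vanishes where $\sigma=0$ or $\nu_A=0$.

Set $a=\sigma^{2k}g$ and $H^\pm=\sigma^{2k}H\pm w\nu_A$. Then $y=f(u)$ satisfies $H^-\le ay\le H^+$ throughout $U$. It is the only solution when $u\in U\cap A$ and $a(u)\ne0$.

*Step 3: descent.* Since $A$ is irreducible, $A\cap\{a=0\}$ is a proper algebraic subset. Start with $A=\mathbb R^m$, and repeat the construction on each irreducible component of this subset. Dimensions decrease, so the process ends with finitely many inequalities. All of them hold at $y=f(u)$, and at each $u$ one pair forces this value. ∎

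## IV. Expressivity of firing-rate networks

**Table I.** Functions computed by the networks (1). Each row is an exact characterization.

| Requirement | Class | Result |
|---|---|---|
| Any of the three stricter LMIs of [1], with polynomial weights and $U=\mathbb R^m$ | $\mathcal P$ | Corollary 5 |
| $\mathrm{LMI}(c)$ with $0<c<1$, or well-posedness, or uniform stability | $\mathcal Q$ | Theorem 4 |
| Locally bounded equilibria, with or without $\mathrm{LMI}(0)$ | $\mathcal L$ | Theorem 8 |
| Uniform limits of contracting affine networks of fixed size, with $U=[0,1]^m$ | $\mathcal C$ | Theorem 11 |
| $\mathrm{LMI}(0)$, or no requirement | $\mathcal R$ | Proposition 7 |

Our constructions share a feedforward block.

**Lemma 3 (Feedforward block).** Let $H$ be a vector with entries in $\mathcal P$, and let $\eta>0$. There are a strictly lower triangular matrix $N$, a vector $b$, and a constant matrix $L$ such that $\|N\|,\|L\|\le\eta$ on $U$ and the solution of $h=\Psi(Nh+b)$ satisfies $Lh=H$.

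One can take $N$ constant and $b$ polynomial. If $U$ is compact, one can instead take both affine. The size depends only on $m$ and on the number and degrees of the polynomials defining $H$.

*Proof.* Store each intermediate value $t$ in two neurons $t_+$ and $(-t)_+$. Compute maxima by $\max(s,t)=t+(s-t)_+$, and minima similarly. Polynomials enter through $b$. In the affine version, build their monomials from the constant $1$ by the steps $t\mapsto u_it$.

In both versions $N$ is bounded on $U$. Since $\Psi$ is positively homogeneous, we may replace $h_i$ by $\Lambda\theta^ih_i$. This multiplies $N_{ij}$ by $\theta^{i-j}$ and divides column $i$ of $L$ by $\Lambda\theta^i$. Choose $\theta$ small and then $\Lambda$ large. ∎

### A. Networks with a positive contraction rate

**Theorem 4 (Expressivity at positive rate).** Fix $c\in(0,1)$. For $f:U\to\mathbb R$, the following are equivalent:

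(i) $f\in\mathcal Q$;

(ii) $f$ is computed by a network satisfying $\mathrm{LMI}(c)$;

(iii) $f$ is computed by a well-posed network;

(iv) $f$ is computed by a uniformly stable network.

*Proof.* Assume (i) and write $f=H/q$. By (T2) applied to $1/q$, we may multiply $H$ and $q$ by a positive polynomial to obtain $q\ge1$. Put $a=1-c$. Use Lemma 3 with $Lh=(H,-H)^\top$ and $\eta=a/2$, and append two neurons with equilibrium equation
$$
z=\Psi\big(Lh+(1-q)z\big),\qquad y=z_1-z_2. \tag{5}
$$
Then $z=\Psi(Lh)/q$, so $y=f$.

For $P=\operatorname{diag}(aI,(a+q-1)I_2)\succeq aI$, we have
$$
P+W=aI+\begin{bmatrix}N&0\\L&0\end{bmatrix},\qquad\|P+W\|\le2a.
$$
Thus (3) holds, proving (ii). Since $P$ is continuous in $u$, this network also satisfies (iv). Section II-B shows that (ii) implies (iii).

Now assume (iii) or (iv). Let $x^\star(u)$ be the unique equilibrium, and write $\Delta_D=\det(I-DW)$. We claim that there is a polynomial $\kappa\ge1$ such that, at each $u\in U$:

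(a) $\|x-x^\star\|\le\kappa\|F(x,u)\|$ for all $x$;

(b) some $D\in\mathcal D$ satisfies $x^\star=D(Wx^\star+B)$ and $\kappa|\Delta_D|\ge1$.

The infimum of the constants that work at $u$ is semialgebraic in $u$. By (T2), it suffices to find one constant for each compact $U_0\subseteq U$.

Under (iii), $F(x,u)=-(I-DW)(x-x^\star)$ for some diagonal $0\preceq D\preceq I$. Both claims follow by compactness in $(D,u)$.

Under (iv), choose $T>0$ with $\Gamma e^{-\gamma T}\le1/2$. Let $\ell$ be a Lipschitz constant of $F(\cdot,u)$ valid on $U_0$. For the trajectory starting at $x$, Grönwall's inequality gives
$$
\tfrac12\|x-x^\star\|\le\|x(T)-x\|\le Te^{\ell T}\|F(x,u)\|.
$$
This proves (a) with $\kappa_0=2Te^{\ell T}$.

For (b), we use Krasnosel'skii's degree argument. On the unit sphere about $x^\star$, the fields $(x(t)-x)/t$, for $0<t\le T$, do not vanish, because all trajectories converge to $x^\star$. They tend uniformly to $F$ as $t\to0$. Moreover, $x(T)-x$ lies within $1/2$ of $x^\star-x$. Hence $F$ has nonzero degree, and its image contains a ball of some radius $\eta$ about $0$.

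By (a), the preimage of that ball lies within $\kappa_0\eta$ of $x^\star$. For small $\eta$, each value of $F$ there equals $-(I-DW)(x-x^\star)$ for some $D\in\mathcal D$ with $x^\star=D(Wx^\star+B)$. Comparing volumes and summing over these $D$ gives $1\le\kappa_0^n\sum_D|\Delta_D|$. Thus (b) holds with $(2\kappa_0)^n$, and the claim is proved.

For each $D\in\mathcal D$, define
$$
x_D=\frac{\kappa^2\Delta_D}{\max(1,\kappa^2\Delta_D^2)}\operatorname{adj}(I-DW)\,DB.
$$
Its entries lie in $\mathcal Q$. We have
$$
f=\max_{D\in\mathcal D}\Big(Cx_D-\kappa\|C\|\,\|F(x_D,u)\|_1\Big). \tag{6}
$$
Indeed, by (a) no term exceeds $Cx^\star$, and by (b) one candidate $x_D$ equals $x^\star$. The right side of (6) lies in $\mathcal Q$. ∎

### B. Comparison of the four conditions

The other firing-rate conditions of [1] require, for some $\rho\in[0,1)$ or $c>0$, that one of the following matrices be negative semidefinite:
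$$
\begin{bmatrix}W^\top QW-\rho^2P&0\\0&P-Q\end{bmatrix},\quad
\begin{bmatrix}-\rho^2P&W^\top Q\\QW&P-2Q\end{bmatrix},\quad
\begin{bmatrix}W^\top QW-2(1-c)P&P\\P&-Q\end{bmatrix}. \tag{7}
$$
By [1], each implies (2) at a positive rate, and all hold when $\|W\|<1$.

**Corollary 5 (Collapse and separation).** Consider the conditions (7) and condition (2) at a positive rate.

(i) If $U$ is compact, each of the four conditions yields exactly $\mathcal Q$.

(ii) For polynomial networks on $U=\mathbb R^m$, each condition in (7) yields exactly $\mathcal P$. Condition (2) yields exactly the quotients $H/q$ with $H\in\mathcal P$ and $q$ a positive polynomial.

*Proof.* For (i), Theorem 4 gives one inclusion. For the other, scale $H$ and $q$ so that $0<q\le1$. Taking $\eta$ small in (5) gives $\|W\|\le1-\min_Uq+2\eta<1$.

For (ii), the network (5) is polynomial when $q$ is. It has $\|W\|<1$ when $q=1$. Conversely, for a well-posed polynomial network, (6) remains valid with $x_D=(I-DW)^{-1}DB$. Multiplying by the positive polynomial $q=\prod_D\Delta_D$ shows that $qf\in\mathcal P$.

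Each condition in (7) implies $W^\top QW\preceq4Q$. This is immediate for the first. For the second, evaluate the quadratic form at $(x,Wx/2)$ and use $P\preceq2Q$. For the third, evaluate it at $(x,x)$. Therefore $|\Delta_D|\le3^n$. A bounded polynomial on $\mathbb R^m$ is constant, so $q$ is constant and $f\in\mathcal P$. ∎

### C. Networks with rate zero

The next network is a version of the linear programming circuit of Tank and Hopfield [15]. We need to show that it satisfies (2).

**Lemma 6 (Solving linear inequalities).** Let $K(u)$ be a polynomial matrix, and let $H$ have entries in $\mathcal P$. Suppose that
$$
Z(u)=\{z\ge0:K(u)z\le H(u)\}
$$
is nonempty for every $u\in U$. There is a polynomial network with state $(h,r,z)$ such that:

(i) $X(u)=\{h(u)\}\times\{0\}\times Z(u)$, with $h$ continuous;

(ii) $\mathrm{LMI}(0)$ holds with $Q=I$ and a polynomial $P$, and
$$
(x-x^\star)^\top PF(x,u)\le-\tfrac14\|F(x,u)\|^2 \tag{8}
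$$
for all $x$ and all $x^\star\in X(u)$;

(iii) every trajectory converges to an equilibrium.

If $U$ is compact and $K$ is affine, the network can be chosen affine.

*Proof.* Use Lemma 3 with $Lh=-H$ and $\eta=1/4$. Choose a polynomial $\omega\ge1+2\|K\|^2$ on $U$, constant if $U$ is compact. Set
$$
W=\begin{bmatrix}N&0&0\\L&(1-\omega)I&K\\0&-K^\top&I\end{bmatrix},\quad
B=\begin{bmatrix}b\\0\\0\end{bmatrix},\quad
P=\begin{bmatrix}I&0&0\\0&(1+\omega)I&-K\\0&-K^\top&I\end{bmatrix}.
$$

The equilibrium equations are $h=h(u)$, $r=\Psi(Kz-H)/\omega$ and $z=\Psi(z-K^\top r)$. The last is the optimality condition for minimizing the convex function $\|\Psi(Kz-H)\|^2/(2\omega)$ over $z\ge0$. Its minimum is zero and is attained exactly on $Z(u)$. This proves (i).

For (ii), note that $P\succ0$, since $\|K\|^2<1+\omega$. Put $M=I-W$ and $E=P-I-M$. For $x=(h,r,z)$, we have $Ex=(-(I-N)h,\ Lh,\ -2K^\top r)$. Hence
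$$
\|Ex\|^2\le\tfrac{13}{8}\|h\|^2+4\|K\|^2\|r\|^2,\qquad
x^\top Mx\ge\tfrac58\|h\|^2+\big(\omega-\tfrac18\big)\|r\|^2.
$$
It follows that $\|Ex\|^2\le3x^\top Mx$. Since $P+W=E+2I$,
$$
\|(P+W)x\|^2-4x^\top Px=\|Ex\|^2-4x^\top Mx\le0,
$$
which is (3) with $c=0$.

Let $\xi=x-x^\star$ and $d=F(x,u)$. The increment of $\Psi$ is $\xi+d$, and the increment of its argument is $W\xi$. Since its slopes lie in $[0,1]$, we have $(\xi+d)^\top(M\xi+d)\le0$. Therefore
$$
d^\top P\xi\le d^\top E\xi-\xi^\top M\xi-\|d\|^2\le-\tfrac14\|d\|^2,
$$
where we used $d^\top E\xi\le\frac13\|E\xi\|^2+\frac34\|d\|^2$. This proves (8).

By (8), each trajectory is bounded and $\int_0^\infty\|F\|^2dt<\infty$. Some limit point is therefore an equilibrium. The $P$-distance to that equilibrium does not increase, which proves (iii). ∎

**Proposition 7 (Unrestricted states).** Every function computed by a network lies in $\mathcal R$. Every $f\in\mathcal R$ is computed by a polynomial network satisfying $\mathrm{LMI}(0)$.

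*Proof.* The set $X(u)$ is the union, over $D\in\mathcal D$, of the polyhedra
$$
\{x\ge0:\ x=D(Wx+B),\ (I-D)(Wx+B)\le0\}.
$$
A nonempty one has a vertex, which solves a nonsingular system of $n$ active constraints. There are finitely many choices of constraints. For each choice, the inputs at which the system is nonsingular and gives an equilibrium form a semialgebraic set. Split this set so that all weights are polynomials, and apply Cramer's rule. This shows that $f\in\mathcal R$.

Conversely, cover $U$ by sets $S$ as in (T1), on each of which $f=p/q$. Write $y=z_1-z_2$ with $z_1,z_2\ge0$. For each $S$, introduce unknowns $s_0,\dots,s_l\ge0$ and impose
$$
|g_1\cdots g_l\,(qy-p)|\le g_0^2s_0-\sum_{i=1}^lg_is_i.
$$
For $u\in S$, this forces $y=f(u)$ and is then satisfied by $s=0$. For $u\notin S$, it can be satisfied for every $y$: either some coefficient on the right is positive, or $g_1\cdots g_l=0$. Apply Lemma 6. ∎

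This construction may use states that blow up near a finite input. Excluding that behavior gives exactly the pointwise Lipschitz functions.

**Theorem 8 (Expressivity at rate zero).** For $f:U\to\mathbb R$, the following are equivalent:

(i) $f\in\mathcal L$;

(ii) $f$ is computed by a polynomial network that satisfies $\mathrm{LMI}(0)$ and has a unique equilibrium $x^\star(u)$, continuous in $u$;

(iii) $f$ is computed by a network with a locally bounded choice of equilibria $x(u)\in X(u)$.

The network in (ii) can be chosen so that each trajectory converges exponentially, at a rate depending on $u$. If $U$ is compact, it can also be chosen affine, and its trajectories from $x(0)=0$ then satisfy
$$
\sup_{u\in U}|y(t,u)-f(u)|=O(t^{-\theta})\qquad\text{for some }\theta>0.
$$

*Proof.* Clearly (ii) implies (iii). Assume (iii), so that $f\in\mathcal R$ by Proposition 7. Fix $v\in U$. The weights are locally Lipschitz and $x(u)$ is locally bounded, so
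$$
\|F(x(u),v)\|=\|F(x(u),v)-F(x(u),u)\|=O(\|u-v\|).
$$
By (T5), $\operatorname{dist}(x(u),X(v))=O(\|u-v\|)$. Since $Cx=f(v)$ on $X(v)$, statement (i) follows.

Assume (i). Take (4) from Theorem 2, and a polynomial $w\ge|f|$ from (T2). In unknowns $z_0,z'\ge0$, impose
$$
z'=w,\qquad H_j^-+a_jw\le a_jz_0\le H_j^++a_jw. \tag{9}
$$
The unique solution $(z_0,z')=(f+w,w)$ is continuous. Lemma 6, with output $z_0-z'$, proves (ii).

If $U$ is compact, take $w$ constant and translate $U$ into the nonnegative orthant. Introduce unknowns $z_\alpha\ge0$ for the multi-indices with $|\alpha|\le\max_j\deg a_j$. Impose $z_{\alpha+e_i}=u_iz_\alpha$, where $e_i$ is the $i$th unit multi-index. These equations force $z_\alpha=u^\alpha z_0$. Each $a_jz_0$ in (9) is then a constant linear combination of the $z_\alpha$. Thus $K$ is affine, and the solution remains unique and continuous.

For the rates, let $V=\|x-x^\star(u)\|_{P(u)}^2$. By (8), $\dot V\le-\frac12\|F\|^2$. For fixed $u$, the trajectory converges, so (T5) eventually bounds $V$ by a multiple of $\|F\|^2$. This gives exponential decay.

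For compact $U$, the trajectories from $0$ remain in the compact set $\{(x,u):u\in U,\ V\le\max_vV(0,v)\}$. There, (T4) gives $V^k\le\kappa\|F\|^2$. Hence $\dot V\le-V^k/(2\kappa)$, and $V=O(t^{-1/(k-1)})$ uniformly in $u$. ∎

**Proposition 9 (Strict inclusions).** On $U=\mathbb R^2$,
$$
\mathcal P\subsetneq\mathcal Q\subsetneq\mathcal L\subsetneq\mathcal C\subsetneq\mathcal R.
$$
Moreover, no well-posed network computes the Lipschitz function $f=u_1^3/(u_1^2+u_2^2)$, with $f(0)=0$. This remains true when the weights are arbitrary continuous selections of finitely many $C^1$ functions near $0$.

*Proof.* Near $0$, the output of such a network is a selection of finitely many $C^1$ functions $C(I-DW)^{-1}DB$. Along each ray, one of them is selected at points tending to $0$. Since $f$ is homogeneous of degree one, it would agree at every point with one of finitely many linear forms. It does not, so $f\in\mathcal L\setminus\mathcal Q$ by Theorem 4.

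The functions $1/(1+u_1^2)$ and $\operatorname{sign}u_1$ give the first and last strict inclusions. Finally, extend $u_1^3u_2^2/(u_1^4+u_2^6)$ by zero at the origin. Its modulus is at most $(u_1^4+u_2^6)^{1/12}$, so it is continuous. It equals $t/2$ at $(t^3,t^2)$, so it is not pointwise Lipschitz. ∎

The second statement covers smooth functions of the outputs of ReLU networks, and hence the parameterization of [1] when its free variables come from ReLU or smooth networks. Thus, with ReLU activation, that architecture cannot compute every Lipschitz piecewise rational function exactly.

## V. Applications to splines and fixed-size approximation

### A. Splines

A *spline* is a continuous function on $U$ that is polynomial on each of finitely many semialgebraic pieces. We say that $U$ has the *Pierce–Birkhoff property* if every spline on $U$ lies in $\mathcal P$.

**Corollary 10 (Splines and contraction).**

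(i) Every spline is computed by a polynomial network that satisfies $\mathrm{LMI}(0)$ and has a unique, globally attracting equilibrium. For compact $U$, affine weights suffice.

(ii) Fix $c\in(0,1)$. A spline is computed by a network satisfying $\mathrm{LMI}(c)$ if and only if it lies in $\mathcal P$. Hence such networks compute all splines if and only if $U$ has the Pierce–Birkhoff property.

*Proof.* By continuity, each polynomial whose piece accumulates at $v$ takes the value $f(v)$ at $v$. Thus splines lie in $\mathcal L$, and Theorem 8 gives (i).

For (ii), by Theorem 4 it suffices to show that a spline $f\in\mathcal Q$ lies in $\mathcal P$. Write $f=H/q$ with $q\ge1$, and let $p_j$ be its polynomial pieces. Since $|qp_j-H|=q|p_j-f|\ge|p_j-f|$,
$$
f=\max_j\big(p_j-|qp_j-H|\big)\in\mathcal P.\qquad∎
$$

### B. Approximation with a fixed number of neurons

**Theorem 11 (Fixed-size approximation).** Let $U=[0,1]^m$. For $f:U\to\mathbb R$, the following are equivalent:

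(i) $f\in\mathcal C$;

(ii) there is $n$ such that, for every $\varepsilon>0$, some affine network with $n$ neurons satisfies $\mathrm{LMI}(c)$ for some $c>0$ and computes a function within $\varepsilon$ of $f$ on $U$;

(iii) statement (ii) holds with well-posedness in place of the LMI.

*Proof.* Assume (i). We first build a cover whose number of sets does not depend on $\varepsilon$.

For each algebraic set $A$, we claim that there is a finite list of polynomials $g_j$ and functions $H_j,\nu_j\in\mathcal P$ with the following property. For every $\varepsilon>0$, there are $\delta_j,\eta_j>0$ such that the compact sets
$$
U_j=\{u\in U:g_j^2\ge\delta_j,\ \nu_j\le\eta_j\}
$$
cover a neighborhood of $U\cap A$ in $U$, and $|f-H_j/g_j|<\varepsilon$ on $U_j$.

We use induction on dimension, starting from the empty set, and may assume that $A$ is irreducible. Take $g,H$ from Lemma 1. The list for $A\cap\{g=0\}$ covers a relatively open neighborhood $O$ of $U\cap A\cap\{g=0\}$. By compactness, $g^2\ge2\delta$ on $(U\cap A)\setminus O$ for some $\delta>0$.

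On $U\cap\{g^2\ge\delta\}$, the function $f-H/g$ is continuous and vanishes where $\nu_A=0$. Its modulus is therefore below $\varepsilon$ where $\nu_A\le\eta$, for small $\eta$. Adding $(g,H,\nu_A)$ to the list proves the claim.

Now take $A=\mathbb R^m$ and define
$$
f_\varepsilon=\max_j\left[\frac{g_jH_j}{g_j^2+\tau}-T\Big((\delta_j-g_j^2)_++(\nu_j-\eta_j)_+\Big)\right].
$$
For small $\tau>0$, the $j$th fraction differs from $f$ by less than $\varepsilon$ on $U_j$, where its penalty vanishes. The set where this fraction is at least $f+\varepsilon$ is compact and misses $U_j$. The expression multiplying $T$ has a positive lower bound on that set. Thus $|f_\varepsilon-f|\le\varepsilon$ on $U$ for large $T$.

Put $a=\prod_j(g_j^2+\tau)>0$. Then $H=af_\varepsilon$ is one fixed max–min of polynomials in the variables $(u,\delta,\eta,\tau,T)$. Apply the affine construction of Theorem 8 to the system $H\le ay\le H$. It gives a network $(W,B,C)$ that computes $f_\varepsilon$, has a unique continuous equilibrium $x^\star$, and has size independent of $\varepsilon$.

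It remains to make the rate positive. By (3), the network $((1-c)W,(1-c)B,C)$ satisfies $\mathrm{LMI}(c)$ with metric $(1-c)P$. Let $x_c$ be its equilibrium. In the original network, $F(x_c,u)=\frac{c}{1-c}x_c$. Inequality (8) gives $(x_c-x^\star)^\top Px_c\le0$, and hence $\|x_c\|_P\le\|x^\star\|_P$.

Thus $x_c$ is uniformly bounded, and $F(x_c,u)\to0$ uniformly as $c\to0$. Compactness and uniqueness of $x^\star$ imply that $x_c\to x^\star$ uniformly on $U$. For small $c$, the total error is at most $2\varepsilon$. This proves (ii), which implies (iii).

Assume (iii), and let the outputs $f_k$ converge uniformly to $f$. They are continuous by Theorem 4, so $f$ is continuous. By Cramer's rule,
$$
\prod_{D\in\mathcal D}(q_{D,k}f_k-p_{D,k})=0\qquad\text{on }U,
$$
with polynomials of degree at most $n$ and $q_{D,k}\ne0$. Normalize the coefficients of each pair $(p_{D,k},q_{D,k})$ to unit norm, and pass to a convergent subsequence. We obtain $\prod_D(q_Df-p_D)=0$, with no pair $(p_D,q_D)$ identically zero.

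Let $G$ be the product of the nonzero polynomials among $p_D$, $q_D$ and $p_Dq_{D'}-p_{D'}q_D$. On $U\cap\{G\ne0\}$, the function $f$ is a continuous selection of rational functions with pairwise distinct values. It therefore equals one of them on each connected component.

It remains to treat the zero set of $G$. This step is an elementary analogue of the hereditary rationality studied in [16]. Fix $u_0\in U$ with $G(u_0)\ne0$. For $v\in U$, put $v_t=v+t(u_0-v)$. The polynomial $t\mapsto G(v_t)$ is nonzero. Hence, for small $t>0$, the point $v_t$ stays in one component, where $f=p/q$.

Write $p(v_t)=\sum_ip_i(v)t^i$ and $q(v_t)=\sum_iq_i(v)t^i$. Let $i$ be the least index with $q_i(v)\ne0$. Since $p(v_t)=f(v_t)q(v_t)$ and $f$ is continuous, $f(v)=p_i(v)/q_i(v)$. The points $v$ with a given component and index form a semialgebraic set, and there are finitely many such sets. Hence $f\in\mathcal C$. ∎

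**Remark 12 (The gain from input dependence).** If $W$ is constant, the polynomials $q_D$ in this proof are constant and the $p_D$ are affine. Every fixed-size limit is then piecewise affine. So even $u^2$ needs an unbounded number of neurons as the error tends to zero. Affine input dependence removes this growth exactly for the continuous piecewise rational functions.

## VI. Conclusion

We characterized the functions computed by ReLU firing-rate networks with max–min polynomial weights on closed semialgebraic domains. At positive rate, the LMI of [1] already gives every function available from well-posedness or uniform stability. A less conservative certificate for either property could reduce network size, but would add no functions. Passing to rate zero does add functions in general. With locally bounded equilibria, it gives exactly the pointwise Lipschitz piecewise rational functions, including all splines.

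Two questions remain. Formula (6) has exponentially many terms, and we do not know whether well-posed networks can be converted into contracting ones with polynomial overhead. We also do not know the corresponding function classes for smooth activations such as tanh.
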